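\documentclass{amsart}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem*{theoremA}{Theorem A}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\DeclareMathOperator{\ord}{ord}

\begin{document}

\title[Limit laws of differences of order statistics]{The limit laws of the difference between an extreme order statistic and an intermediate one of regular rank}
\author{Claude}
\date{Autonomous unpublished manuscript}

\keywords{Extreme value theory, order statistics, domain of attraction, decomposition of probability laws, characterization.}

\begin{abstract}
Let $Y_{1,n}\leq \dots \leq Y_{n,n}$ be the order statistics of $n$ independent observations from an arbitrary distribution function. Let $\ell$ be fixed and let $k=k(n)$ be a regular intermediate sequence, for instance $[n^{\alpha}]$ with $0<\alpha<1$. We classify the nondegenerate limit laws of
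$$
\widetilde{C}_n=Y_{n-\ell,n}-Y_{n-k,n}
$$
under linear normalization, and we find their domains of attraction. A limit is normal, lognormal, extremal with index $\xi\geq -1/2$, or the convolution of a normal law with the extremal law of index $-1/2$. All of these occur for $k=[n^{\alpha}]$. The criterion for the last family settles, for regular ranks, a critical case left open by L\^o.

The proof covers linear combinations of order statistics whose ranks are regular and of different orders of magnitude, the smallest being possibly fixed. If such a combination has a limit that is not normal, then one of its terms converges by itself and the others contribute at most a normal variable.
\end{abstract}

\maketitle

\section{Introduction}\label{sec1}

L\^o \cite{lo1} studied the joint limit laws of a family of statistics which he had introduced in \cite{lo2}, following Mason \cite{mason}, to characterize the extremal domain of attraction. Several of them are built on the difference
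\begin{equation}\label{1.1}
\widetilde{C}_n=Y_{n-\ell,n}-Y_{n-k,n},\qquad k\to\infty,\quad k/n\to0,\quad \ell/k\to0 .
\end{equation}
For logarithms of the data and $\ell=0$, this is essentially the estimator of de Haan and Resnick \cite{dhr}.

In Section 5 of \cite{lo1} the parent law is assumed to lie in a domain of attraction and to satisfy regularity conditions. For fixed $\ell$ the limit of $\widetilde{C}_n$ is then extremal, except in the Weibull domains $D(\psi_\gamma)$ with $\gamma\leq2$. It is normal for $\gamma<2$. For $\gamma=2$, L\^o notes that the answer depends on the slowly varying part of the tail. He shows on a related ratio that a normal and an extremal term may both survive, but he gives no criterion. The same threshold appears for the endpoint estimator of Fraga Alves, Neves and Ros\'ario \cite{fnr}.

For a single order statistic the possible limits are known with no assumption on the parent law. They were found by Gnedenko \cite{gned} and Smirnov \cite{smirnov} for fixed ranks. Chibisov \cite{chib} and Wu \cite{wu} obtained the normal and lognormal laws for intermediate ranks, and Balkema and de Haan \cite{bdh} showed that some restriction on the ranks is needed for this. For the sample range, see de Haan \cite{dh74}. We know of no such classification for \eqref{1.1}.

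The classification does not follow from these results. The two terms of \eqref{1.1} are asymptotically independent, but a convolution does not determine its factors. The Gumbel and lognormal laws are infinitely divisible (Thorin \cite{thorin} for the latter), and every law is a limit of normalized maxima along some subsequence (Green \cite{green}). The two terms might therefore oscillate while their difference converges. This does happen when the limit is normal (Example \ref{ex1}). We prove that, for regular ranks, it happens for no other limit.

Let $Y,Y_1,Y_2,\dots$ be independent real random variables with an arbitrary distribution function $G$, whose upper endpoint is $y_0\leq\infty$. (In \cite{lo1}, $Y$ is the logarithm of the observation.) Put
$$
Q(u)=G^{-1}(1-e^{-u}),\quad u>0;\qquad h_c(x)=\frac{e^{cx}-1}{c},\quad h_0(x)=x .
$$
We write $D(\xi)$ for the extremal domain of index $\xi$, so that $D(\phi_\gamma)=D(1/\gamma)$, $D(\Lambda)=D(0)$ and $D(\psi_\gamma)=D(-1/\gamma)$. The union of these domains is $\Gamma$. We need the following facts \cite[Chapter 1 and Appendix B]{dhf}.

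\begin{theoremA}
{\rm(i)} $G\in D(\xi)$ iff, for some positive function $A$,
\begin{equation}\label{1.2}
\frac{Q(\log t+x)-Q(\log t)}{A(t)}\to h_\xi(x),\qquad x\in\mathbb{R},\quad t\to\infty .
\end{equation}
It is enough that $t$ runs through the integers. The convergence is locally uniform, and $A$ is regularly varying with index $\xi$.

{\rm(ii)} $G\in D(\psi_\gamma)$ iff $y_0<\infty$ and
\begin{equation}\label{1.3}
y_0-G^{-1}(1-s)=K(1+f(s))\,s^{1/\gamma}\exp\Big(\int_s^1 b(t)t^{-1}dt\Big),\qquad 0<s<1,
\end{equation}
where $K>0$ and $f(s),b(s)\to0$ as $s\to0$. One may then take $A(t)=(y_0-Q(\log t))/\gamma$.
\end{theoremA}

Our main result is Theorem \ref{t4}. It lists the limit laws of $\widetilde{C}_n$, for fixed $\ell$ and regular $k$, with their domains of attraction. In particular, a limit which is neither normal nor lognormal forces $G\in\Gamma$. Moreover, among all distribution functions, only those of $D(\psi_2)$ can produce a sum of a normal and an extremal term. We give necessary and sufficient conditions on the pair $(f,b)$ for this to occur.

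The method is to vary the sample size on several scales. A relative change of $n$ of order $k^{-1/2}$ moves the intermediate order statistic and leaves the extreme one unchanged. A change of order one moves the extreme one as well. Each change yields a convolution equation for the subsequential limits.

Section \ref{sec2} describes the ranks and the limiting laws, and Section \ref{sec3} solves the two equations. Linear combinations are treated in Section \ref{sec4}, and $\widetilde{C}_n$ in Section \ref{sec5}. Section \ref{sec6} applies the method to the maximum centred at the sample mean. Proportional ranks, central ranks and several fixed ranks are not covered.

\section{Description of the ranks and of the limiting laws}\label{sec2}

A sequence of integers $k(n)$ is a \emph{regular rank} if $k(n)=\kappa(n)+o(\sqrt{\kappa(n)})$, where $\kappa$ is continuously differentiable, $\kappa(x)\to\infty$ and, for some $\alpha<1$,
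\begin{equation}\label{2.1}
0\leq x\kappa'(x)/\kappa(x)\leq\alpha\qquad\text{for large }x .
\end{equation}
Examples are $[n^\alpha]$, $[\sqrt{n}\log n]$ and $[\log\log n]$. Throughout, $k_1,\dots,k_m$ are ranks such that
\begin{equation}\label{2.2}
k_1\text{ is fixed or regular},\quad k_2,\dots,k_m\text{ are regular},\quad k_j/k_{j+1}\to0 .
\end{equation}
We use one $\alpha$ for all of them, and we put $\kappa_1\equiv1$ if $k_1$ is fixed. Define
$$
u_j(x)=\log\frac{x}{\kappa_j(x)},\qquad w_j(x)=\kappa_j(x)^{-1/2},\qquad
\tau_j(x)=\int_{x_0}^x\sqrt{\kappa_j(y)}\,du_j(y),
$$
where $x_0$ is a large constant, and
$$
\Delta_{j,n}(x)=Q\big(u_j(n)+xw_j(n)\big)-Q\big(u_j(n)\big).
$$

By \eqref{2.1}, $1-\alpha\leq xu_j'(x)\leq1$. Hence $\tau_j$ increases to infinity and $\tau_j(n+1)-\tau_j(n)\to0$. If $x,x'\to\infty$ and $\tau_j(x')-\tau_j(x)\to t\in\mathbb{R}$, then for $i\leq j$
\begin{equation}\label{2.3}
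\frac{w_i(x')}{w_i(x)}\to1,\qquad
\frac{u_i(x')-u_i(x)}{w_i(x)}\to
\begin{cases}t,&i=j,\\0,&i<j.\end{cases}
\end{equation}
This is clear for a fixed rank. If $k_j$ is regular, then $\log(x'/x)=O(w_j(x))$, so every $\kappa_i$ changes by a factor $1+o(1)$ between $x$ and $x'$. Since $w_j=o(w_i)$ for $i<j$, \eqref{2.3} follows.

Let $Z,Z'$ be standard normal, let $S_r$ be the sum of the first $r$ terms of a sequence of independent standard exponential variables, and let $\Xi_\ell=-\log S_{\ell+1}$. Limiting variables that appear in a sum are always independent. The \emph{extremal laws} are those of $h_\xi(\Xi_\ell)$.

We may take $Y_i=G^{-1}(1-U_i)$ with independent uniform $U_i$. Then
\begin{equation}\label{2.4}
Y_{n-k_j,n}=Q(u_j(n))+\Delta_{j,n}(\zeta_{j,n}),\qquad
\zeta_{j,n}=\frac{-\log U_{k_j+1,n}-u_j(n)}{w_j(n)} .
\end{equation}

\begin{lemma}\label{l1}
$(\zeta_{1,n},\dots,\zeta_{m,n})\to_d(\zeta_1,\dots,\zeta_m)$, where the $\zeta_j$ are independent, $\zeta_j$ is standard normal if $k_j$ is regular, and $\zeta_1=_d\Xi_\ell$ if $k_1=\ell$ is fixed.
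\end{lemma}

\begin{proof}
Jointly in $j$, $U_{k_j+1,n}=_dS_{k_j+1}/S_{n+1}$. Since $\sqrt{\kappa_j(n)}\log(S_{n+1}/n)\to_P0$, we may replace $\zeta_{j,n}$ by $-\sqrt{\kappa_j(n)}\log(S_{k_j+1}/\kappa_j(n))$. For a fixed rank this is $\Xi_\ell$. For a regular rank it is $-(S_{k_j+1}-k_j-1)/\sqrt{k_j}+o_P(1)$. When $j\geq2$, the first $k_{j-1}+1$ centred summands contribute $o_P(1)$. After they are removed the coordinates are independent, and the central limit theorem applies.
\end{proof}

We write $X\simeq X'$ if $X=_dX'+\text{const}$. The variables have the same \emph{type} if $X\simeq aX'$ for some $a>0$. A sequence $T_n$ has the \emph{limit type} $W$ if $W$ is nondegenerate and $(T_n-\mu_n)/a_n\to_dW$ for some constants $a_n>0$, $\mu_n$. We say that $X$ has a \emph{normal component} if $X\simeq X'+sZ$ for some $X'$ and $s>0$.

In the rest of this section and in the next, $\zeta$ is standard normal or distributed as $\Xi_\ell$. It has a positive density on $\mathbb{R}$. So a monotone function $\psi$, of given direction, is determined at its continuity points by the quantiles of $\psi(\zeta)$. Weak convergence of such laws is equivalent to convergence of the functions at the continuity points of the limit.

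\begin{lemma}\label{l2}
{\rm(i)} Every $W$ can be written as $W\simeq W_0+\sigma Z$, where $\sigma\geq0$ and $W_0$ has no normal component. If $X+sZ\simeq W$ with $s\geq 0$, then $s\leq\sigma$ and $X\simeq W_0+\sqrt{\sigma^2-s^2}\,Z$. In particular $\sigma$ is unique, and so is the law of $W_0$ up to translation.

{\rm(ii)} $h_c(\zeta)$ has no normal component, unless $\zeta$ is normal and $c=0$.

{\rm(iii)} Let $\psi$ be monotone and not constant. If $\psi(\zeta+t)$ has the same type for all $t\in\mathbb{R}$, then $\psi=\lambda h_c+\mathrm{const}$ for some $\lambda\neq0$ and $c\in\mathbb{R}$.
\end{lemma}

\begin{proof}
(i) Let $\widehat W$ be the characteristic function of $W$. Consider the $s\geq0$ for which $\widehat W(\theta)e^{s^2\theta^2/2}$ is a characteristic function. They form a bounded set, which is closed by L\'evy's continuity theorem. Take for $\sigma$ its largest element. The assertions follow by dividing by normal characteristic functions.

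(ii) Both tails of a law with a normal component eventually exceed $e^{-Cx^2}$, for some $C$. But $h_c$ is bounded on one side if $c\neq0$, and $P(\Xi_\ell<-x)=P(S_{\ell+1}>e^x)$.

(iii) The Stieltjes measure of $\psi$ satisfies $d\psi(\cdot+t)=A_t\,d\psi$ with $A_t>0$. The factor is multiplicative and continuous in $t$, so $A_t=e^{ct}$. Then $e^{-cx}d\psi(x)$ is translation invariant, hence a multiple of Lebesgue measure.
\end{proof}

\section{Two convolution equations}\label{sec3}

The first lemma extends Lemma \ref{l2}(iii) by allowing a normal term whose variance depends arbitrarily on $t$.

\begin{lemma}\label{l3}
Let $\psi$ be monotone and not constant. Suppose that there is a variable $W$ such that, for every $t\in\mathbb{R}$,
$$
\psi(\zeta+t)+\sigma_tZ\simeq a_tW
$$
for some $a_t>0$ and $\sigma_t\geq0$. Then $\psi=\lambda h_c+\mathrm{const}$ for some $\lambda\ne0$ and $c\in\mathbb{R}$.
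\end{lemma}

\begin{proof}
Decompose $W\simeq W_0+\sigma Z$ as in Lemma \ref{l2}(i). Then
$$
\psi(\zeta+t)\simeq a_t\big(W_0+r(t)Z\big),\qquad 0\leq r(t)\leq\sigma .
$$
If $W_0$ is degenerate or $r$ is constant, Lemma \ref{l2}(iii) applies. So let $W_0$ be nondegenerate. We show that $r$ is constant.

Different values of $r$ give different types. Indeed, $W_0+r'Z\simeq a(W_0+rZ)$ implies $W_0\simeq aW_0$ and $r'=ar$, and the first relation forces $a=1$. The law of $\psi(\zeta+t)$ is nondegenerate and weakly continuous in $t$. By the convergence of types theorem, $r$ is continuous.

Suppose that $r(t_0+p)=r(t_0)$ for some $t_0$ and $p\neq0$. Then $d\psi(\cdot+p)$ is a multiple of $d\psi$, so $p$ is a period of $r$. For any $p'$, the function $r(\cdot+p')-r$ now has mean zero over a period, and so vanishes somewhere. By the same argument $p'$ is a period. Hence $r$ is constant.

It remains to exclude that $r$ is injective. In that case it is strictly monotone, and $r(t)\to r_*>0$ as $t$ tends to one of $\pm\infty$. Choose $\mu_t$ so that $\psi_t=(\psi(\cdot+t)-\mu_t)/a_t$ satisfies $\psi_t(\zeta)=_dW_0+r(t)Z$. Then $\psi_t$ converges, at continuity points, to a monotone $\psi_*$ with $\psi_*(\zeta)=_dW_0+r_*Z$. For every $p$, the variable $\psi_t(\zeta+p)$ has the type of $W_0+r(t+p)Z$. By convergence of types, $\psi_*(\zeta+p)$ has the type of $\psi_*(\zeta)$. Lemma \ref{l2}(iii) gives $W_0+r_*Z\simeq\lambda h_c(\zeta)$. The left side has a normal component and, by Lemma \ref{l2}(i), is not normal. This contradicts Lemma \ref{l2}(ii).
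\end{proof}

In the second lemma an arbitrary fixed term is added. As in the proof of Cram\'er's theorem on the factors of the normal law \cite{linnik}, we use entire functions of order two.

\begin{lemma}\label{l4}
Let $V$ and $W$ be nondegenerate, let $W$ not be normal, and let $\psi$ be monotone. Suppose that, for every $t\in\mathbb{R}$,
\begin{equation}\label{3.1}
V+\psi(Z+t)+\sigma_tZ'\simeq a_tW,
\end{equation}
where $\sigma_t\geq0$, $a_t>0$ and $\sup_ta_t<\infty$. Then $\psi$ is affine.
\end{lemma}

\begin{proof}
Put $\varphi_t(z)=\mathbb{E}e^{iz\psi(Z+t)}$. By \eqref{3.1},
\begin{equation}\label{3.2}
\widehat V(\theta)\Phi_t(\theta)=\widehat W(a_t\theta),\quad\theta\in\mathbb{R},\qquad\text{where }\Phi_t=\varphi_te^{p_t}
\end{equation}
and $p_t$ is a polynomial of degree at most two, with $p_t(0)=0$ and $|e^{p_t}|\leq1$ on $\mathbb{R}$.

Since $|\widehat V(\theta)|\geq|\widehat W(a_t\theta)|$ and $V$ is nondegenerate, $\inf_ta_t>0$. Since $|\varphi_t(\theta)|\geq|\widehat W(a_t\theta)|$ and $a_t$ is bounded, the variables $\psi(Z+t)-\psi(Z'+t)$ form a tight family. On the event $\{Z>1,Z'<0\}$ their moduli are at least $|\psi(t+1)-\psi(t)|$. Thus, for some $C$,
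\begin{equation}\label{3.3}
|\psi(x)-\psi(y)|\leq C(1+|x-y|),\qquad x,y\in\mathbb{R}.
\end{equation}
It follows that $\varphi_t$ is entire of order at most two, that the cumulants of $\psi(Z+t)$ are continuous in $t$, and that its variance is bounded. Also, for fixed $z\in\mathbb{C}$,
$$
\varphi_t(z)=(2\pi)^{-1/2}e^{-t^2/2}\int e^{tx}e^{iz\psi(x)-x^2/2}dx
$$
is analytic in $t$. By uniqueness of Laplace transforms it is not identically zero, so it vanishes for at most countably many $t$.

We claim that \emph{the zeros of $z\mapsto\varphi_t(z/a_t)$, with their multiplicities, do not depend on $t$.} If $a_t$ is constant, \eqref{3.2} gives $\Phi_t=\Phi_0$ on a real neighbourhood of the origin, hence everywhere, and the claim holds.

Otherwise choose $s,s'$ with $q=a_s/a_{s'}<1$, and put $R(z)=\Phi_{s'}(z/a_{s'})/\Phi_s(z/a_{s'})$. This function is meromorphic, $R(0)=1$, and $\widehat W(\theta)=R(\theta)\widehat W(q\theta)$ for small real $\theta$. Therefore
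$$
\mathcal W(z)=\prod_{i\geq0}R(q^iz)
$$
is meromorphic in $\mathbb{C}$ and agrees with $\widehat W$ on a real neighbourhood of $0$. The meromorphic function
\begin{equation}\label{3.4}
\mathcal V(z)=\mathcal W(a_tz)/\Phi_t(z)
\end{equation}
agrees with $\widehat V$ on such a neighbourhood, so it does not depend on $t$.

As $W$ is neither normal nor degenerate, $\log\mathcal W$ has a nonzero Taylor coefficient at $0$ of some order $d\geq3$. Comparing coefficients of order $d$ in the logarithm of \eqref{3.4} shows that $a_t^d$ is an affine function of the $d$th cumulant of $\psi(Z+t)$. So $a_t$ is continuous and takes uncountably many values. Given $z\neq0$, we can therefore choose $t$ such that $\varphi_t(z)\neq0$ and $a_tz$ is neither a zero nor a pole of $\mathcal W$. By \eqref{3.4}, $z$ is neither a zero nor a pole of $\mathcal V$. Also $\mathcal V(0)=1$. Using \eqref{3.4} again, we get $\ord_{z/a_t}\varphi_t=\ord_z\mathcal W$ for all $t$ and $z$. This proves the claim.

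By Hadamard's factorization theorem, $\varphi_t(z/a_t)/\varphi_0(z/a_0)$ is the exponential of a polynomial of degree at most two. The variances $v_t$ of $\psi(Z+t)/a_t$ are bounded by some $M$. Comparing the first two cumulants, we find that the law of
$$
\psi(Z+t)/a_t+\sqrt{M-v_t}\,Z'
$$
does not depend on $t$, up to translation. If $\psi$ is not constant, Lemma \ref{l3} gives $\psi=\lambda h_c+\mathrm{const}$, and \eqref{3.3} forces $c=0$.
\end{proof}

\section{Limit laws for linear combinations of order statistics}\label{sec4}

\subsection{Statements of the results}

In this section $G$ is arbitrary, the ranks satisfy \eqref{2.2}, the real numbers $\beta_1,\dots,\beta_m$ are nonzero, and
$$
T_n=\sum_{j=1}^m\beta_jY_{n-k_j,n}.
$$

\begin{theorem}\label{t1}
Let $a_n>0$. There are constants $\mu_n$ such that $(T_n-\mu_n)/a_n$ converges in distribution to a nondegenerate $W$ which is not normal iff there are an index $j$ and constants $\lambda>0$, $c\in\mathbb{R}$, $\sigma\geq0$, with $c\neq0$ when $k_j$ is regular, such that for all $x\in\mathbb{R}$
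\begin{itemize}
\item[(i)] $\Delta_{i,n}(x)=o(a_n)$ for $i<j$;
\item[(ii)] $\Delta_{j,n}(x)/a_n\to\lambda h_c(x)$;
\item[(iii)] $\Delta_{i,n}(x)=x\Delta_{i,n}(1)+o(a_n)$ for $i>j$, and $\sum_{i>j}\beta_i^2\Delta_{i,n}(1)^2/a_n^2\to\sigma^2$.
\end{itemize}
In that case $W\simeq\beta_j\lambda h_c(\zeta_j)+\sigma Z$.
\end{theorem}

Since all the terms come from the same tail, few of these combinations are possible.

\begin{theorem}\label{t2}
Let $m\geq2$ and let the conditions of Theorem \ref{t1} hold. Then one of the following cases occurs.
\begin{itemize}
\item[(a)] $j=1$, $k_1$ is fixed, $G\in D(c)$ and $c\geq-1/2$. Moreover $\sigma=0$ unless $c=-1/2$.
\item[(b)] $j=1$, $k_1$ is regular, $c>0$, $\sigma=0$, and
\begin{equation}\label{4.1}
y_0=\infty,\qquad\frac{Q(u_1(n)+xw_1(n))}{Q(u_1(n))}\to e^{cx},\quad x\in\mathbb{R}.
\end{equation}
\item[(c)] $j=m$, $c<0$, $\sigma=0$, and
\begin{equation}\label{4.2}
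y_0<\infty,\qquad\frac{y_0-Q(u_m(n)+xw_m(n))}{y_0-Q(u_m(n))}\to e^{cx},\quad x\in\mathbb{R}.
\end{equation}
\end{itemize}
Conversely, if $k_1$ is regular and \eqref{4.1} holds with $c>0$, then $T_n$ has the limit type $\beta_1h_c(Z)$. If \eqref{4.2} holds with $c<0$, it has the limit type $\beta_mh_c(Z)$.
\end{theorem}

For the normal limit, let $g_j$ be the increasing homeomorphism of $\mathbb{R}$ with $g_j(Z)=_d\zeta_j$. It is the identity when $k_j$ is regular. Put
$$
D_{j,n}(z)=\Delta_{j,n}(g_j(z))-\Delta_{j,n}(g_j(0)),\qquad s_n=\Big(\sum_{j=1}^m\beta_j^2D_{j,n}(1)^2\Big)^{1/2}.
$$

\begin{theorem}\label{t3}
$T_n$ has the limit type $Z$ iff $s_n>0$ for large $n$ and $D_{j,n}(z)=zD_{j,n}(1)+o(s_n)$ for all $j$ and all $z\in\mathbb{R}$. One may then take $a_n=s_n$.
\end{theorem}

\subsection{Proofs}

If monotone functions $\psi_{j,n}$ converge pointwise to finite functions $\psi_j$, then $\psi_{j,n}(x_n)\to\psi_j(x)$ whenever $x_n$ tends to a continuity point $x$ of $\psi_j$. Lemma \ref{l1} then gives
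\begin{equation}\label{4.3}
(\psi_{j,n}(\zeta_{j,n}))_{j\leq m}\to_d(\psi_j(\zeta_j))_{j\leq m}.
\end{equation}

\begin{proof}[Proof of Theorem \ref{t1}]
Assume (i)--(iii). Every subsequence has a further one along which $\Delta_{i,n}(1)/a_n$ converges for all $i>j$. So \eqref{2.4} and \eqref{4.3} give the stated limit. It is not normal, by Lemma \ref{l2}.

Conversely, let $(T_n-\mu_n)/a_n\to_dW$. With $\psi_{j,n}=\beta_j\Delta_{j,n}/a_n$ and suitable constants $e_n$,
$$
(T_n-\mu_n)/a_n=e_n+\sum_{j=1}^m\psi_{j,n}(\zeta_{j,n}).
$$

\smallskip
\noindent\textbf{(S1.4)} \emph{Compactness.}
Let $\varepsilon_j$ be the sign of $\beta_j$, and let $x>0$. The events $\{\varepsilon_j\zeta_{j,n}>x\text{ for all }j\}$ and $\{\varepsilon_j\zeta_{j,n}<-x\text{ for all }j\}$ have positive limiting probabilities. By tightness, $e_n+\sum_j\psi_{j,n}(\varepsilon_jx)$ is bounded above and $e_n+\sum_j\psi_{j,n}(-\varepsilon_jx)$ is bounded below. The terms of the first sum are nonnegative and those of the second are nonpositive. Hence $e_n$ and all these terms are bounded.

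By Helly's theorem, every sequence of sample sizes tending to infinity has a subsequence along which each $\psi_{j,n}$ converges pointwise to a finite monotone function $\psi_j$. We call such a limit $(\psi_1,\dots,\psi_m)$ a \emph{profile}. By \eqref{4.3}, every profile satisfies
\begin{equation}\label{4.4}
\psi_1(\zeta_1)+\dots+\psi_m(\zeta_m)\simeq W .
\end{equation}
This step is valid for any limit $W$.

\smallskip
\noindent\textbf{(S2.4)} \emph{Changing the sample size.}
Let $j\geq1$ be the smallest index such that, in every profile, $\psi_i$ is affine for all $i>j$. The index $m$ has this property trivially. As $W$ is neither normal nor degenerate, no profile has $\psi_1,\dots,\psi_j$ all constant. For a profile, put $V=\sum_{i<j}\psi_i(\zeta_i)$.

Let $\psi$ be the profile obtained along some sample sizes $n$, and let $t\in\mathbb{R}$. Take any integers $n'$ with $\tau_j(n')-\tau_j(n)\to t$. After passing to a subsequence, $n'$ yields a profile $\psi^*$ and $a_{n'}/a_n\to a(t)\in[0,\infty]$. Let $t_j=t$, and $t_i=0$ for $i<j$. By \eqref{2.3}, for $i\leq j$ and all $x,y$ outside a countable set,
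$$
\frac{a_{n'}}{a_n}\big(\psi_{i,n'}(x)-\psi_{i,n'}(y)\big)\to\psi_i(x+t_i)-\psi_i(y+t_i).
$$
If $a(t)=0$, then $\psi_1,\dots,\psi_j$ are constant. If $a(t)=\infty$, then $\psi^*_1,\dots,\psi^*_j$ are constant. Both are excluded. So $0<a(t)<\infty$ and, at continuity points and up to additive constants,
\begin{equation}\label{4.5}
\psi_i^*=\psi_i/a(t)\quad(i<j),\qquad\psi_j^*=\psi_j(\cdot+t)/a(t).
\end{equation}
Applying \eqref{4.4} to $\psi^*$, we obtain some $\sigma_t\geq0$ with
\begin{equation}\label{4.6}
V+\psi_j(\zeta_j+t)+\sigma_tZ\simeq a(t)W .
\end{equation}

\smallskip
\noindent\textbf{(S3.4)} \emph{Profiles with degenerate $V$.}
In such a profile $\psi_j$ is not constant and $\psi_j(0)=0$. By \eqref{4.6} and Lemma \ref{l3}, $\psi_j=\beta_j\lambda h_c$ with $\lambda>0$. Thus
$$
W\simeq\beta_j\lambda h_c(\zeta_j)+\sigma Z,
$$
where $\sigma^2$ is the sum of the squared slopes of the $\psi_i$, $i>j$. Since $W$ is not normal, $c\neq0$ if $k_j$ is regular. By Lemma \ref{l2}(i) and (ii), $W$ determines $\sigma$ and, up to translation, the law of $\beta_j\lambda h_c(\zeta_j)$. So $(\lambda,c,\sigma)$ is the same for all these profiles. By \eqref{4.5}, $\psi^*$ is again one of them, and therefore
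\begin{equation}\label{4.7}
a(t)=e^{ct}.
\end{equation}
If $V$ is degenerate in every profile, then (i)--(iii) follow. This is so when $j=1$. It remains to prove it when $j\geq2$.

\smallskip
\noindent\textbf{(S4.4)} \emph{Some profile has degenerate $V$.}
Let $j\geq2$. For a variable $X$ with independent copy $X'$, put $\rho(X)=\mathbb{E}\arctan|X-X'|$. This functional is weakly continuous and vanishes exactly on degenerate laws. For nondegenerate $X$, $\rho(X/a)$ decreases strictly to $0$ as $a\uparrow\infty$. Put
$$
\rho_n=\rho\Big(\sum_{i<j}\psi_{i,n}(\zeta_{i,n})\Big).
$$
By the minimality of $j$, there is a profile in which $\psi_j$ is not affine. If its $V$ is nondegenerate, then \eqref{4.6} and Lemma \ref{l4} show that $a(t)$ is unbounded. By \eqref{4.5}, each $\rho(V/a(t))$ is a limit point of $(\rho_n)$. In either case $\liminf\rho_n=0$. So (S3.4) applies to some profile and provides $c\neq0$.

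\smallskip
\noindent\textbf{(S5.4)} \emph{Every profile has degenerate $V$.}
We use a trapping argument of the kind familiar for chain recurrent flows \cite{bh}. Choose integers $n_r$ with $\tau_j(n_r)=r+o(1)$. For every large $n$ there is an $r$ with $|\tau_j(n)-\tau_j(n_r)|\leq1$. By \eqref{4.5}, $\rho_n\to0$ along a subsequence iff $\rho_{n_r}\to0$ along the corresponding $r$. So $\liminf\rho_{n_r}=0$, and it suffices to show that $\rho_{n_r}\to0$.

Let $\varepsilon$ be the sign of $c$. There is $\eta_0>0$ such that, for all large $r$,
$$
\rho_{n_r}\leq\eta_0\quad\Longrightarrow\quad a_{n_{r+\varepsilon}}/a_{n_r}\geq e^{|c|/2}.
$$
Otherwise a subsequence with $\rho_{n_r}\to0$ would contradict \eqref{4.7}. Now fix $0<\eta\leq\eta_0$. For all large $r$,
\begin{equation}\label{4.8}
\rho_{n_r}\leq\eta\quad\Longrightarrow\quad\rho_{n_{r+\varepsilon}}\leq\eta .
\end{equation}
Otherwise \eqref{4.5} would give a profile and a number $a>1$ with $\rho(V)\leq\eta\leq\rho(V/a)$, which is impossible.

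There are arbitrarily large $r$ with $\rho_{n_r}\leq\eta$. Starting from these, iterate \eqref{4.8}, forwards if $\varepsilon=1$ and backwards if $\varepsilon=-1$. We obtain $\rho_{n_r}\leq\eta$ for all large $r$. Since $\eta$ is arbitrarily small, the proof is complete.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t2}]
We first relate the small increments of $Q$ to its increments over fixed distances. Put
$$
d_i(n)=\Delta_{i,n}(1)-\Delta_{i,n}(-1),\qquad\bar d_i(N)=\frac1N\sum_{n=N}^{2N}d_i(n),\qquad\delta=(1-\alpha)\log2 .
$$
By (i)--(iii), $d_i(n)=O(a_n)$ for every $i$.

Now $d_i(n)$ is the $dQ$-measure of $[u_i(n)-w_i(n),u_i(n)+w_i(n))$. For $N\leq n\leq2N$, consecutive centres are at a distance of exact order $1/N$. The lengths are of exact order $w_i(N)$, and $Nw_i(N)\to\infty$. Hence each point lies in $O(Nw_i(N))$ of these intervals, and each point of $[u_i(N),u_i(2N)]$ lies in at least a constant times $Nw_i(N)$ of them. Since $\delta\leq u_i(2N)-u_i(N)\leq\log2$, there is a constant $C$ such that, with $u=u_i(N)$ and $N$ large,
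\begin{equation}\label{4.9}
C^{-1}\{Q(u+\delta)-Q(u)\}\leq\frac{\bar d_i(N)}{w_i(N)}\leq C\{Q(u+2)-Q(u-1)\}.
\end{equation}

\smallskip
\noindent\emph{The rank $k_j$ is fixed.}
Then $j=1$, and (ii) says that $G\in D(c)$ with $A(n)\sim\lambda a_n$. For $i\geq2$, \eqref{1.2}, \eqref{4.9} and Potter's bounds for the regularly varying function $A$ give
$$
\frac{\bar d_i(N)}{A(N)}\asymp\frac{A(N/\kappa_i(N))}{\sqrt{\kappa_i(N)}\,A(N)}=\kappa_i(N)^{-c-1/2+o(1)}.
$$
The left side is bounded, so $c\geq-1/2$. If $\sigma>0$, then $\sum_{i\geq2}d_i(n)/A(n)$ is bounded away from zero for large $n$, by (iii). This forces $c\leq-1/2$. We are in case (a).

\smallskip
\noindent\emph{The rank $k_j$ is regular.}
Then $c\neq0$. Define $q(\tau)=Q(u_j(x))$ for $\tau=\tau_j(x)$. The convergence in (ii) is locally uniform, by monotonicity. So \eqref{2.3} yields
\begin{equation}\label{4.10}
\big(q(\tau+t)-q(\tau)\big)/a_{[x]}\to\lambda h_c(t),\qquad t\in\mathbb{R},\quad\tau\to\infty .
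\end{equation}
Thus the ratio of two consecutive unit increments of $q$ tends to $e^c$. We sum these increments, backwards if $c>0$ and forwards if $c<0$. This shows that $y_0=\infty$ if $c>0$ and $y_0<\infty$ if $c<0$. Put $H=Q$ in the first case and $H=y_0-Q$ in the second. The same summation gives
$$
H(u_j(x))\sim\frac{q(\tau+1)-q(\tau)}{|e^c-1|}\sim\frac{\lambda a_{[x]}}{|c|}.
$$
Together with (ii), this proves the limit relation in \eqref{4.1} or \eqref{4.2} at the rank $k_j$.

It also shows that $\log H$ changes by $c+o(1)$ when $\tau$ increases by one. As $d\tau_j=\sqrt{\kappa_j}\,du_j$, we have for each fixed $v>0$ and all large $x$
\begin{equation}\label{4.11}
\big|\log H(u_j(x)+v)-\log H(u_j(x))\big|\geq\tfrac12|c|\,v\sqrt{\kappa_j(x)} .
\end{equation}
In particular $Q(u+\delta)-Q(u)\geq H(u)/2$ for large $u$. By \eqref{4.9} and $d_i(n)=O(a_n)$,
\begin{equation}\label{4.12}
w_i(N)H(u_i(N))=O\Big(\max_{N\leq n\leq2N}H(u_j(n))\Big),\qquad i=1,\dots,m .
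\end{equation}

Suppose that $c>0$ and $j>1$. For large $N$ we have $u_1(N)\geq u_j(2N)+1$ and $w_1(N)\geq w_j(N)$. By \eqref{4.11},
$$
\frac{w_1(N)H(u_1(N))}{H(u_j(2N))}\geq w_j(N)\exp\Big(\tfrac12c\sqrt{\kappa_j(N)}\Big)\to\infty .
$$
This contradicts \eqref{4.12}. So $j=1$ when $c>0$.

Suppose that $c<0$ and $j<m$. Let $B=u_j(N)-u_m(N)$, so that $B\to\infty$ and $w_m(N)=w_j(N)e^{-B/2}$. Apply \eqref{4.11} on the $[B]$ consecutive unit intervals that end at $u_j(N)$. For large $N$, $\log H$ drops by at least $1$ on each of them. On the last it drops by at least $c'\sqrt{\kappa_j(N)}$, for some $c'>0$. Hence
$$
\frac{w_m(N)H(u_m(N))}{H(u_j(N))}\geq w_j(N)\exp\Big(B/2-2+c'\sqrt{\kappa_j(N)}\Big)\to\infty ,
$$
which again contradicts \eqref{4.12}. So $j=m$ when $c<0$.

Finally, assume only that $k_1$ is regular and that \eqref{4.1} holds with $c>0$. For $i>1$, any fixed $x,y$ and large $n$,
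$$
|\Delta_{i,n}(x)|\leq Q(u_1(n)-yw_1(n))\sim e^{-cy}Q(u_1(n)).
$$
As $y$ is arbitrary, $\Delta_{i,n}(x)=o(Q(u_1(n)))$. Likewise, under \eqref{4.2} with $c<0$ and for $i<m$, the bound $|\Delta_{i,n}(x)|\leq y_0-Q(u_m(n)+yw_m(n))$ gives $\Delta_{i,n}(x)=o(y_0-Q(u_m(n)))$. This proves that $\sigma=0$ in cases (b) and (c), and it proves the two converse statements.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t3}]
Let $(T_n-\mu_n)/a_n\to_dZ$. By (S1.4) and Cram\'er's theorem, in every profile each $\psi_j(\zeta_j)$ is normal or degenerate. So the functions $\psi_j\circ g_j$ are affine, and their squared slopes add up to one. This gives $s_n\sim a_n$ and the stated condition. For the converse, pass to subsequences along which all $D_{j,n}(1)/s_n$ converge, and use \eqref{4.3}.
\end{proof}

\section{Limit laws for $\widetilde{C}_n=Y_{n-\ell,n}-Y_{n-k,n}$}\label{sec5}

\subsection{Statements of the results}

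We now take $m=2$, $(k_1,k_2)=(\ell,k)$ and $(\beta_1,\beta_2)=(1,-1)$. We write $\kappa,u,w,\tau,\Delta_n$ for the objects attached to $k$. Note that $h_{-1/2}(\Xi_\ell)=2-2\sqrt{S_{\ell+1}}$.

\begin{theorem}\label{t4}
Let $G$ be any distribution function, let $\ell\geq0$ be fixed and let $k$ be a regular rank. Every limit type of $\widetilde{C}_n$ is one of the following, and it is obtained exactly under the stated condition.

\begin{itemize}
\item[(E)] $h_\xi(\Xi_\ell)$ with $\xi\geq-1/2$. The condition is that $G\in D(\xi)$ and $\Delta_n(x)=o(A(n))$ for all $x$. The second requirement follows from the first if $\xi>0$.

\item[(M)] $\sigma Z-2\sqrt{S_{\ell+1}}$ with $\sigma>0$. The condition is that $G\in D(\psi_2)$ and that the functions in \eqref{1.3} satisfy
\begin{equation}\label{5.1}
\int_{1/n}^{k/n}b(t)t^{-1}dt\to-\log\sigma
\end{equation}
and
\begin{equation}\label{5.2}
\sqrt{k}\,\Big\{f\Big(\frac{k+x\sqrt{k}}{n}\Big)-f\Big(\frac kn\Big)\Big\}\to0,\qquad x\in\mathbb{R}.
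\end{equation}

\item[(L)] $e^{cZ}$ with $c>0$. The condition is that $y_0<\infty$ and
$$
\frac{y_0-Q(u(n)+xw(n))}{y_0-Q(u(n))}\to e^{-cx},\qquad x\in\mathbb{R}.
$$

\item[(N)] $Z$. The condition is that of Theorem \ref{t3}.
\end{itemize}
If $k=[n^\alpha]$ with $0<\alpha<1$, each of these types occurs for some $G$.
\end{theorem}

\begin{remark}
Part (M) is the case $\gamma=2$ of \cite{lo1}. Condition \eqref{5.2} is a deterministic form of the relation $\sqrt{k}\{f(U_{k+1,n})-f(k/n)\}\to_P0$, which is ensured there by regularity assumptions. For a mixed limit it is necessary.
\end{remark}

\begin{corollary}\label{c1}
Let $\ell$ be fixed and $k$ regular. If $\widetilde{C}_n$ has a limit type which is neither normal nor lognormal, then $G\in\Gamma$. Moreover $G$ lies in a Fr\'echet domain iff $\widetilde{C}_n$ has a limit type with an infinite absolute moment of some positive order.
\end{corollary}

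\begin{corollary}\label{c2}
Let $\ell$ and $k$ be regular ranks with $\ell/k\to0$, and let $G$ be arbitrary. Every limit type of $\widetilde{C}_n$ is $Z$ or $e^{cZ}$ with $c>0$. The type $e^{cZ}$ is obtained iff \eqref{4.1} holds, or \eqref{4.2} holds with $-c$ in place of $c$.
\end{corollary}

\subsection{Proofs}

\begin{proof}[Proof of Theorem \ref{t4}]
By Theorems \ref{t1} and \ref{t2}, a limit which is not normal arises from case (a) or case (c). Case (a) gives (E) and (M). Case (c) gives (L), because $-h_{-c}(Z)$ has the type of $e^{cZ}$.

The listed types are distinct. By Lemma \ref{l2}, those in (M) are the only ones that have a normal component without being normal, and the type determines $\sigma$. A lognormal law is bounded below and has all its moments, which is true of no extremal law. Within (E) and (L), the type determines the parameter through the quantiles.

The conditions for (E), (L) and (N) are now those of Theorems \ref{t1}, \ref{t2} and \ref{t3}. If $G\in D(\xi)$ with $\xi>0$, then $\Delta_n(x)=o(A(n/k))=o(A(n))$ by \eqref{1.2}.

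For (M), Theorems \ref{t1} and \ref{t2} give the condition
\begin{equation}\label{5.3}
G\in D(-1/2),\qquad\Delta_n(x)/A(n)\to\sigma x,\quad x\in\mathbb{R}.
\end{equation}
Let $G\in D(-1/2)$ and take $A$ as in Theorem A(ii). The function $L(t)=\sqrt{t}A(t)$ is slowly varying.

Assume \eqref{5.3}. As in \eqref{4.10}, $Q(u(x))$ increases by $(\sigma+o(1))A(x)$ when $\tau(x)$ increases by one. We add these increments for $N\leq x\leq2N$; their number tends to infinity. Since $A(x)\sqrt{\kappa(x)}=L(x)e^{-u(x)/2}$, we get
$$
Q(u(2N))-Q(u(N))\sim\sigma\int_N^{2N}A(x)\,d\tau(x)\sim\sigma L(N)\int_{u(N)}^{u(2N)}e^{-v/2}dv .
$$
On the other hand $u(2N)-u(N)$ stays in a compact subset of $(0,\infty)$, so \eqref{1.2} gives
$$
Q(u(2N))-Q(u(N))\sim L(e^{u(N)})\int_{u(N)}^{u(2N)}e^{-v/2}dv .
$$
Hence $L(n/k)/L(n)\to\sigma$. As $A(n/k)/\sqrt{k}=L(n/k)/\sqrt{n}$, it follows that, for $G\in D(-1/2)$, \eqref{5.3} is equivalent to the pair of relations
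\begin{equation}\label{5.4}
\frac{L(n/k)}{L(n)}\to\sigma,\qquad\frac{\sqrt{k}\,\Delta_n(x)}{A(n/k)}\to x,\quad x\in\mathbb{R}.
\end{equation}

By \eqref{1.3}, the first relation is \eqref{5.1}. For the second, put $p(s)=y_0-G^{-1}(1-s)$ and $t_n(x)=(k+x\sqrt{k})/n$. Locally uniformly in $x$, $-\log t_n(x)=u(n)-(x+o(1))w(n)$. Monotone functions with a continuous limit converge locally uniformly. So the second relation in \eqref{5.4} is equivalent to
$$
\sqrt{k}\,\Big\{\frac{p(t_n(x))}{p(k/n)}-1\Big\}\to\frac x2,\qquad x\in\mathbb{R}.
$$
By \eqref{1.3},
$$
\frac{p(t_n(x))}{p(k/n)}=\frac{1+f(t_n(x))}{1+f(k/n)}\Big(1+\frac{x+o(1)}{2\sqrt{k}}\Big),
$$
and so this is equivalent to \eqref{5.2}.

It remains to give examples for $k=[n^\alpha]$. It suffices to define $Q(v)$ for large $v$. In the first three examples $\Delta_n(x)\sim xA(n/k)/\sqrt{k}$ for $x\neq0$.
\begin{itemize}
\item $Q=h_\xi$ gives (E) for $\xi>-1/2$, and (N) for $\xi<-1/2$.
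\item $Q(v)=-\exp(\sqrt{v}-v/2)$ gives (E) with $\xi=-1/2$, since $L(n/k)/L(n)\to0$.
\item $Q(v)=-v^re^{-v/2}$, $r\in\mathbb{R}$, gives (M) with $\sigma=(1-\alpha)^r$.
\item $Q(u(x))=-\exp(-c\tau(x))$ gives (L), by \eqref{2.3}.\qedhere
\end{itemize}
\end{proof}

Corollary \ref{c1} follows because the only listed types with an infinite moment are those of (E) with $\xi>0$. Corollary \ref{c2} is cases (b) and (c) of Theorem \ref{t2}.

The next example shows that the normal law has to be treated apart. The statistic is asymptotically normal along all integers, although its two terms take turns in dominating.

\begin{example}\label{ex1}
Let $\ell$ be fixed and $k=[\sqrt{n}]$, so that $u(n)=\frac12\log n$ and $w(n)=n^{-1/4}$. Let $\chi=g_1^{-1}$, so that $\chi(\Xi_\ell)$ is standard normal. Take $x_r\uparrow\infty$. Put
$$
\omega_0(x_r+y)=2x_r-\log\chi'(y)\quad\text{for }|y|\leq r,
$$
put $\omega_0(v)=2v$ when $|v-x_r|\geq r+1$ for all $r$, and interpolate linearly elsewhere. Define $Q$ by $Q'=e^{-\omega}$, where
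$$
\omega(v)=\omega_0(v)+\sum_r2x_r\big(1-r|v-x_r/2|\big)_+ .
$$
If $x_r$ grows fast enough, all these modifications of $2v$ have disjoint supports, $\omega_0(v)\sim2v$, and $\omega'(v)=o(e^{v/2})$. The last property makes $Y_{n-k,n}$ asymptotically normal with scale $w(n)Q'(u(n))$.

Along the integers $n$ with $|\log n-x_r|>2/r$ for all $r$, this scale is $n^{-5/4+o(1)}$, while $y_0-Y_{n-\ell,n}=O_P(n^{-3/2})$. The extreme term is then negligible. Along the other integers, $Y_{n-\ell,n}$ is itself asymptotically normal, with scale $n^{-2}$. By Theorem \ref{t3}, $\widetilde{C}_n$ has the limit type $Z$. But for $n=[e^{x_r}]$ the scale of $Y_{n-k,n}$ is $n^{-13/4+o(1)}$, and there the intermediate term is negligible.
\end{example}

\section{Limit laws for the maximum centred at the mean}\label{sec6}

The same argument applies when the intermediate order statistic is replaced by the sample mean $\overline{Y}_n$. For direct results on this statistic and its studentized form, see Berman \cite{berman}.

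\begin{corollary}\label{c3}
Let $0<s^2=\operatorname{Var}Y<\infty$. Then $Y_{n,n}-\overline{Y}_n$ has a limit type which is not normal iff $G\in D(\xi)$ for some $\xi$ and $s/(\sqrt{n}A(n))$ tends to a finite limit $\sigma$. The type is then $h_\xi(\Xi_0)+\sigma Z$, and $\sigma>0$ implies $\xi=-1/2$.
\end{corollary}

\begin{proof}
Take $k_1=0$, and put $\zeta_{2,n}=\sqrt{n}(\overline{Y}_n-\mathbb{E}Y)/s$ and $\Delta_{2,n}(x)=sx/\sqrt{n}$. For $y>0$, the Cauchy--Schwarz inequality gives $\mathbb{E}(|Y_1-\mathbb{E}Y|;\,U_1\leq y/n)=o(n^{-1/2})$. Hence
$$
\mathbb{E}\big(e^{i\theta\zeta_{2,n}};\,nU_{1,n}>y\big)=\Big(1-\frac{\theta^2}{2n}-\frac yn+o\Big(\frac1n\Big)\Big)^n\to e^{-\theta^2/2-y},
$$
so the conclusion of Lemma \ref{l1} holds. In every profile $\psi_2$ is affine. The proof of Theorem \ref{t1} therefore applies with $j=1$, where it uses \eqref{2.3} only for the first rank. Conditions (ii) and (iii) become the stated ones. If $\sigma>0$, then $A$ is regularly varying with index $-1/2$.
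\end{proof}

\end{document}
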